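# A sharp threshold for exponential rates in first-order time-varying STARMA models with finite wavelet expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Gaussian tvSTARMA$(1_1,1_1)$ model at a fixed number of locations, with each of its four coefficient functions an exact Mexican hat expansion of fixed length $K$. The autoregressive part is stable, but the moving average part need not be invertible. Let $m$ count its passages from invertibility to non-invertibility, over all eigenvalues of the weight matrix. We assume distinct real eigenvalues, nonvanishing moving average curves, at most $2K-2$ passages per eigenvalue, and coefficients in general position. The minimax mean squared error of the moving average wavelet coefficients is then exponentially small in the series length $T$ if and only if $m\ge 4K$. In that case the optimal rate in probability is $e^{-\gamma T}$, up to powers of $T$, where $\gamma$ is the depth of the $(4K-1)$th deepest well of an explicit family of potentials. The minimax mean squared error of each autoregressive coefficient remains at least of order $1/T$.

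## 1 Introduction

The STARMA models of Cliff and Ord (1975) and Pfeifer and Deutsch (1980) describe $n$ time series linked by a spatial weight matrix. Chen, Morettin and Chiann (2023) let their parameters vary in time and expanded them in wavelets. For the autoregressive model they state a mean squared error of order $(nT)^{-1}$ for the wavelet coefficients. They leave open the asymptotics of the model with moving average (MA) terms. Their condition for local stationarity restricts only the roots of the autoregressive (AR) polynomial.

Theory for related models usually keeps the MA roots away from the unit circle. Dahlhaus (1997, 2000) obtained the rate $T^{-1/2}$ for parametric locally stationary processes with spectrum bounded below. Gao et al. (2022) assume invertibility at every time in their time-varying VARMA model, and Fagerberg et al. (2026) build it into their parametrization. A constant MA root on the unit circle gives the faster rate $T^{-1}$ (Sargan and Bhargava (1983), Davis and Song (2011)). Exponential rates are classical for explosive autoregressions (White (1958)), where the observations themselves grow exponentially.

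In this paper we show that the tvSTARMA model allows exponential rates with observations of bounded variance, and we find the threshold and the exponent. We treat the first-order model fitted by Chen et al. (2023), with fixed $n$, exact finite expansions and assumptions A.1–A.4 below. Each passage from invertibility to non-invertibility yields one almost exact equation for the coefficients. Exponentially small mean squared error is possible precisely when there are at least as many passages as coefficients. In an example with resolution level $J=2$, it is impossible with 15 locations and possible with 16.

Several ingredients come from elsewhere. The weights in our equations are wave packet pseudomodes of a bidiagonal matrix, as in Trefethen and Chapman (2004). The pairing of wells with passes is the one used in metastability (Helffer et al. (2004)). Excluding false solutions by one extra random equation is familiar from embedding theorems (Barański et al. (2020)). One lower bound adapts the integration by parts behind the van Trees inequality (Gill and Levit (1995)) to a direction that depends on the data.

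Section 2 gives the background. Section 3 contains the model, the estimator and the results. An example follows in Section 4 and further comments in Section 5. The proofs are in the Appendix.

## 2 Background

### 2.1 Wavelets

Let $\psi(u)$ be the Mexican hat wavelet, a multiple of $(1-u^2)e^{-u^2/2}$, and let $\psi_{j,k}(u)=2^{j/2}\psi(2^ju-k)$. Fix $J\ge1$. Taking the constant as the coarsest basis function, put
$$\mathcal V=\operatorname{span}\{1,\ \psi_{j,k}:0\le j<J,\ 0\le k<2^j\},\qquad K=2^J.$$
The elements of $\mathcal V$ are entire functions. We identify them with their coefficient vectors and write $|\cdot|$ for the Euclidean norm.

### 2.2 Wells and their depths

For $b\in\mathcal V$ without zeros on $[0,1]$, define the potential
$$V(u)=\int_0^u\log|b(x)|\,dx.$$
A *well* is a local minimum of $V$ in $(0,1)$, so $|b|$ crosses 1 upwards there. A *peak* is a local maximum of $V$ in $[0,1]$, endpoints included. The *height* of a point is its value of $V$.

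We call $b$ *regular* if $|b|\ne1$ at 0 and 1, its derivative is nonzero wherever $|b|=1$, its wells have distinct heights, and its peaks have distinct heights.

**Definition 2.1.** Let $u$ be a well of a regular $b$. Let $u^-$ be the highest peak between $u$ and the nearest lower well on its left, or in $[0,u]$ if there is no such well. Define $u^+$ in the same way on the right. The lower of $u^-$ and $u^+$ is the *pass* of $u$, and the *depth* of $u$ is
$$\min\{V(u^-),V(u^+)\}-V(u)>0.$$

By construction, $u$ is the unique minimum of $V$ on $[u^-,u^+]$.

### 2.3 Two known results

*Rado (1942).* Subspaces $E_1,\dots,E_r$ of a vector space contain linearly independent vectors $f_k\in E_k$ if and only if $\dim\sum_{k\in I}E_k\ge|I|$ for every index set $I$.

*Carbery and Wright (2001).* If $\mathcal P$ is a nonzero polynomial of degree at most $d$ in a standard Gaussian vector, then $P(|\mathcal P|\le x\|\mathcal P\|_{L^2})\le C_dx^{1/d}$ for all $x>0$.

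## 3 The first-order tvSTARMA model

### 3.1 The model

We observe $\mathbf Z_1,\dots,\mathbf Z_T\in\mathbb R^n$, where
$$\mathbf Z_t=\big[\phi_0(\tfrac tT)I+\phi_1(\tfrac tT)W\big]\mathbf Z_{t-1}+\boldsymbol\epsilon_t-\big[\theta_0(\tfrac tT)I+\theta_1(\tfrac tT)W\big]\boldsymbol\epsilon_{t-1}.\tag{1}$$
Here $W$ is known and $\mathbf Z_0=0$. The unobserved errors $\boldsymbol\epsilon_0,\dots,\boldsymbol\epsilon_T$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite. Our estimator does not use $\Sigma$, and our lower bounds hold when $\Sigma$ is known.

Both $\phi=(\phi_0,\phi_1)$ and $\theta=(\theta_0,\theta_1)$ are unknown elements of $\mathcal V^2$. We put
$$\delta=\theta-\phi,\qquad c=(\theta,\delta)\in\mathbb R^{4K},\qquad d=4K-1.$$
For an eigenvalue $\lambda_i$ of $W$, let
$$a_i=\phi_0+\lambda_i\phi_1,\qquad b_i=\theta_0+\lambda_i\theta_1,\qquad D_i=b_i-a_i.$$
Multiplying (1) by a left eigenvector gives the $i$th *mode*
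$$X_t=a_tX_{t-1}+\xi_t-b_t\xi_{t-1}.\tag{2}$$
Within one mode we drop $i$ and write $b_t=b_i(t/T)$, and so on. The errors $\xi_t$ of different modes may be correlated.

Our assumptions are these.

**A.1** $W$ has $n$ distinct real eigenvalues.

**A.2** For each $i$, $|a_i|<1$ and $b_i\neq0$ throughout $[0,1]$.

**A.3** Each $b_i$ is regular and has at most $2K-2$ wells.

**A.4** The functions $\theta_0,\theta_1$ are linearly independent, and so are $\delta_0,\delta_1$. Each $D_i$ has $K-1$ simple complex zeros at which $b_i$ does not vanish and at which the evaluation functionals on $\mathcal V$ are linearly independent over $\mathbb C$.

Conditions A.2–A.4 define an open set of vectors $c$. By Lemma 1, A.4 holds for almost every $\phi$ whenever $\theta_0,\theta_1$ are linearly independent.

The parameter space $\mathcal B$ is any closed ball of positive radius in this open set. The total number $m$ of wells of $b_1,\dots,b_n$ is constant on $\mathcal B$. We order their depths as $\gamma_1(c)\ge\dots\ge\gamma_m(c)$ and set $\gamma_k=0$ for $k>m$.

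### 3.2 Estimation

With $S_t=X_t-\xi_t$, equation (2) becomes
$$D_tX_{t-1}=b_tS_{t-1}-S_t.\tag{3}$$
Take a parameter value $c^0$, called the *centre*. Let its $k$th deepest well $u_k$ belong to mode $i(k)$. Let $t_k^-,t_k,t_k^+$ be the integer parts of $Tu_k^-,Tu_k,Tu_k^+$. For a trial value $\tilde c$, define in that mode
$$\tilde v_{t_k}=1,\qquad \tilde v_{t-1}=\tilde b_t\tilde v_t,\qquad F_k(\tilde c)=\sum_{t=t_k^-+1}^{t_k^+}\tilde v_t\tilde D_tX_{t-1}.\tag{4}$$
At the true value the sum telescopes by (3):
$$F_k(c)=v_{t_k^-}S_{t_k^-}-v_{t_k^+}S_{t_k^+}.\tag{5}$$
If $c$ is close to the centre, both remaining weights are exponentially small. Since $F_k$ is linear in $\tilde\delta$, the equations $F_k=0$ leave the scale of $\delta$ free. They therefore have $d$ effective unknowns.

Call $\tilde c$ *feasible* if, with $\tilde c$ itself as centre,
$$|F_k(\tilde c)|\le Te^{-\gamma_k(\tilde c)T},\qquad k=1,\dots,m.$$
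The estimator $\hat c=(\hat\theta,\hat\delta)$ is the first feasible term of a fixed dense sequence in $\mathcal B$, or the first term if none is feasible.

In the following statements $T$ is sufficiently large, and the positive constants $C,\kappa$ do not depend on $T$.

**Proposition 1 (threshold).** Let A.1–A.4 hold on $\mathcal B$.

(i) If $m\ge4K$, then $\sup_{c\in\mathcal B}E_c|\hat\theta-\theta|^2\le e^{-\kappa T}$.

(ii) If $m<4K$, then every estimator $\check\theta$ satisfies $\sup_{c\in\mathcal B}E_c|\check\theta-\theta|^2\ge T^{-C}$.

**Proof.** This is proved in Section A.2.

**Proposition 2 (exponent).** Let A.1–A.4 hold on $\mathcal B$.

(i) If $m\ge4K$, then
$$\sup_{c\in\mathcal B}P_c\big(|\hat\theta-\theta|>T^Ce^{-\gamma_d(c)T}\big)\le 1/T.$$

(ii) Let $m$ be arbitrary, let $c^0$ be an interior point of $\mathcal B$, and let $\beta$ be any one wavelet coefficient of $\theta$. For every estimator $\check\beta$ there is a $c$ with $|c-c^0|\le1/T$ and
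$$P_c\big(|\check\beta-\beta|<T^{-C}e^{-\gamma_d(c)T}\big)\le 1/T.$$

**Proof.** This is proved in Section A.3.

**Proposition 3 (AR coefficients).** Let A.1–A.4 hold on $\mathcal B$, and let $\alpha$ be any wavelet coefficient of $\phi$. Whatever the value of $m$, every estimator $\check\alpha$ satisfies $\sup_{c\in\mathcal B}E_c(\check\alpha-\alpha)^2\ge\kappa/T$.

**Proof.** This is proved in Section A.4.

## 4 An example

Let $W$ be nonnegative, with unit row sums and distinct real eigenvalues $1=\lambda_1>\dots>\lambda_n\ge-1$. Nearest neighbour weights on a line have this property for every $n\ge2$. Row-normalized inverse distance weights always have real eigenvalues, so only distinctness needs checking. Take
$$\theta_0(u)=\tfrac32-(1-u^2)e^{-u^2/2},\qquad\theta_1(u)=\tfrac1{10}.$$
Each $b_i$ increases from a value in $[0.4,0.6]$ to a value in $[1.4,1.6]$, with positive derivative on $(0,1]$. It has one well, and its peaks are 0 and 1. Jensen's inequality gives $V_i(1)\le\log(1.6-e^{-1/2})<0=V_i(0)$, so the pass is at 1.

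For almost every $\phi$ with $\max_u(|\phi_0(u)|+|\phi_1(u)|)<1$, assumptions A.1–A.4 therefore hold on a ball around this point, and $m=n$. Exponentially small mean squared error on that ball is possible if and only if
$$n\ge2^{J+2}.$$
In that case the optimal exponent at the given point is
$$\gamma_d=\int_0^1\log^+\Big(\theta_0(u)+\frac{\lambda_{4K-1}}{10}\Big)du.$$

## 5 Further comments

Comparing two parameter values does not reveal the threshold. By (A.2) and the proof of (A.8), a single well of depth $\gamma$ in mode $i$ already distinguishes two given values whose curves $b_i$ differ by $T^Ce^{-\gamma T}$. Estimation is harder because the competing values depend on the data. For $m<d$ the equations leave a direction free. For $m=d$ they have a second solution with probability at least a power of $1/T$.

The results need exact finite expansions and data without measurement error. We have not determined the polynomial rate below the threshold, or the behaviour when $J$ or $n$ grows. The estimator shows what is attainable, and we make no claim that it can be computed efficiently.

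## A Appendix

### A.1 Preliminary lemmas

The constants $C,\kappa$ may change from line to line. All estimates hold on a ball slightly larger than $\mathcal B$. *Near the centre* means within $3/T$ of $c^0$. We write $\xi$ for the vector of errors of all modes and times, and
$$\eta_k=e^{-\gamma_k(c^0)T},\qquad M=1+\|\xi\|_\infty.$$
The data are linear in $\xi$, and $\max|X_t|\le CM$ by A.2. Also $P(M>\sqrt T)\le e^{-\kappa T}$.

For $\tilde c$ near the centre, comparison of a Riemann sum with its integral gives
$$\log|\tilde v_t|=-T\{V(t/T)-V(u_k)\}+O(1),\tag{A.1}$$
where $V$ is the potential of the centre in mode $i(k)$. Thus the weights are bounded on $[t_k^-,t_k^+]$. They are $O(\eta_k)$ at both ends and of exact order $\eta_k$ at the pass. Their $j$th derivatives in $\tilde c$ are $O(T^j|\tilde v_t|)$. Hence $F_k$ and its first three derivatives are bounded by $T^CM$. If the true $c$ is near the centre, (5) gives
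$$|F_k(c)|\le CM\eta_k.\tag{A.2}$$

Wells, peaks and depths are Lipschitz functions of $\theta$. Moving the centre by $O(1/T)$ therefore moves the three times of each well by $O(1)$. For corresponding wells,
$$|F_k^{\rm new}(\tilde c)|\le C|F_k^{\rm old}(\tilde c)|+CM\eta_k.\tag{A.3}$$

**Lemma 1.** The space $\mathcal V$ has dimension $K$, and $zb(z)\notin\mathcal V$ for every nonzero $b\in\mathcal V$. If $\theta_0,\theta_1$ are linearly independent, then A.4 holds for almost every $\phi$.

**Proof.** On a ray $z=re^{\mathrm i\omega}$ with $\cos\omega\cos2\omega\ne0$,
$$\log|\psi_{j,k}(z)|=-\tfrac12 4^jr^2\cos2\omega+2^jkr\cos\omega+O(\log r).$$
The ratio of two distinct basis functions tends to 0 or $\infty$ at least exponentially fast. So each nontrivial combination is asymptotic to a nonzero multiple of one basis function. This proves the first two claims.

Suppose that all coefficients of $D\in\mathcal V$ are nonzero and all its zeros are simple. Let $f$ be a complex combination of the basis that vanishes at these zeros. Then $f/D$ is entire, of order at most 2, and bounded on each of the above rays. By the Phragmén–Lindelöf theorem in sectors of opening less than $\pi/2$, it is bounded, hence constant. The evaluations at the zeros of $D$ therefore span a space of dimension $K-1$.

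For a fixed nonzero nonconstant part of $D_i$, only countably many constant terms give a multiple zero or a zero shared with $b_i$. Linear dependence of $\delta_0,\delta_1$ also occurs on a null set. Fubini's theorem completes the proof. ∎

Put $\mathcal V^+=\mathcal V+z\mathcal V$. Let $\mathcal U_h$ be the span of the products $f_1(z)f_2(z)f_3(z-h)$, with $f_1\in\mathcal V^+$ and $f_2,f_3\in\mathcal V$. For functions, $\|\cdot\|$ is the supremum on a fixed disc containing the zeros in A.4. By compactness one disc serves for all of $\mathcal B$.

**Lemma 2.** There is an integer $N$ such that, for small $h>0$, all $u\in[0,1]$ and all $f\in\mathcal U_h$,
$$\max_{0\le j<N}|f(u+jh)|\ge\kappa h^{N-1}\|f\|.$$

**Proof.** Among the products of basis functions, choose a maximal family whose Gram determinant in $L^2[0,1]$ is not identically zero in $h$. By analyticity it is a basis of $\mathcal U_h$ for small $h>0$.

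If a combination of this family vanishes identically at $h=0$, replace one of the members involved by that combination divided by $h$. This lowers the order of vanishing of the Gram determinant by two. After finitely many steps we have a basis that is entire in $(z,h)$ and independent at $h=0$.

By analyticity and compactness, there is an $N$ such that the derivatives of orders $0,\dots,N-1$ at any $u\in[0,1]$ determine an element of the span at $h=0$. By continuity, $\max_{p<N}|f^{(p)}(u)|\ge\kappa\|f\|$ on $\mathcal U_h$ for small $h$. Taylor's formula and the invertibility of $(j^p)_{0\le j,p<N}$ now give
$$\max_j|f(u+jh)|\ge(\kappa h^{N-1}-Ch^N)\|f\|.\qquad∎$$

We next perturb the errors. Let $c$ be the true value. In one mode, let $x^{(t)}$ add $D_t$ to $\xi_{t-2}$ and $-a_tD_{t-1}$ to $\xi_{t-1}$. By (2), this adds $D_t$ to $X_{t-2}$ and $-b_tD_{t-1}$ to $X_{t-1}$, and changes no other observation.

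The *window* of well $k$ is $\{t_k,\dots,t_k+N-1\}$, in mode $i(k)$. For $t$ in this window, $x^{(t)}$ changes $F_k(\tilde c)$ by $\tilde v_tR(t/T)$, where $|\tilde v_t|\asymp1$ and, with $h=1/T$,
$$R(z)=\tilde b(z)\tilde D(z-h)D(z)-b(z)D(z-h)\tilde D(z).\tag{A.4}$$
It changes another $F_{k'}$ only if $u_k\in[u_{k'}^-,u_{k'}^+]$ in the same mode, in which case well $k'$ is lower than well $k$. We call this property *triangularity*.

For an increment $\Delta$ of $c$, write $\Delta b_i,\Delta D_i$ for the increments of $b_i,D_i$, and set
$$\mathcal N_i=\{\Delta:\Delta b_i=0,\ \Delta D_i\in\mathbb RD_i\}.$$
Then
$$\text{one, two, or at least three of the }\mathcal N_i\text{ intersect in codimension }2K-1,\ 4K-2,\ d,\text{ respectively.}\tag{A.5}$$
Indeed, $(b_i,D_i,b_j,D_j)$ are linear coordinates on $\mathbb R^{4K}$ when $i\neq j$. For three modes, the map $\delta_l\mapsto\Delta\delta_l$ has three pairwise independent eigenvectors in the plane spanned by $\delta_0,\delta_1$. It is therefore scalar, and the intersection is $\mathbb R(0,\delta)$.

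**Lemma 3.** Let $\tilde b\in\mathcal V^+$ and $\tilde D\in\mathcal V$ range over bounded sets, with $|\tilde D|$ bounded below. In any window,
$$\max_t|R(t/T)|\ge T^{-C}\{\|\tilde b-b\|+\operatorname{dist}(\tilde D,\mathbb RD)\}.$$

**Proof.** At a zero $z_j$ from A.4 we have $R(z_j)=-b(z_j)D(z_j-h)\tilde D(z_j)$, and $|b(z_j)D(z_j-h)|\ge\kappa h$. The evaluations are independent, so $\tilde D=sD+O(T\|R\|)$ for some real $s$. Substitution in (A.4) gives $|s|\,\|\tilde b-b\|\le CT\|R\|$.

If $T\|R\|$ is below a small constant, then $|s|\ge\kappa$, and the expression in braces is at most $CT\|R\|$. Otherwise the same bound holds because that expression is bounded. Now apply Lemma 2 to $R$. ∎

For $c$ near the centre, put $c_s=(e^s\theta,\delta)$. Let $y_k$ and $q_k$ be the first and second derivatives of $F_k(c_s)$ at $s=0$. Thus $y_k=\nabla F_k(c)(\theta,0)$.

**Lemma 4.** Let the true $c$ be near the centre. Let $f$ be a linear functional vanishing on $\mathcal N_{i(k)}$, and let $\sigma\in\mathbb R$. There is a combination $x$ of the $x^{(t)}$ in window $k$, with $|x|\le T^C(|f|+|\sigma|)$, that changes $\nabla F_k(c)$ by $f$ and $q_k$ by $\sigma$. It changes every other $\nabla F_{k'}(c)$ by a multiple of $f$.

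**Proof.** Let $\dot R$ be the derivative of (A.4) at $(\tilde b,\tilde D)=(b,D)$ in the direction $(\Delta b,\Delta D)\in\mathcal V^+\times\mathcal V$. Since $R=0$ at that point, $x^{(t)}$ changes $\nabla F_k(c)\Delta$ by $v_t\dot R(t/T)$.

The change in $F_k(c_s)$ is $e^{-s(t-t_k)}(e^s-1)v_tb_tD_{t-1}D_t$. So the change in $q_k$ is $v_t\dot R(t/T)$ for the direction $\big((1+2t_k-2Tz)b,0\big)$.

Let the increment tend to zero in Lemma 3. This shows that the map
$$(\Delta b,\Delta D)\mapsto\big(v_t\dot R(t/T)\big)_{t\in\text{window}}$$
has kernel $\mathbb R(0,D)$ and nonzero singular values at least $T^{-C}$. Every functional vanishing at $(0,D)$ is thus a combination of its coordinates, with coefficients at most $T^C$ times its norm. Since $zb\notin\mathcal V$, we can extend $f$ from $\mathcal V\times\mathcal V$ so that it takes the value $\sigma$ on the direction belonging to $q_k$. The extension has norm at most $C(|f|+|\sigma|)$.

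The last claim holds because the weight sequences of two wells in one mode are proportional. ∎

Since $\operatorname{Cov}(\xi)\succeq\kappa I$, any bounded number of deterministic vectors $x_k$ of polynomially bounded norm gives a representation in law
$$\xi=\xi^*+T^{-C}\sum_kg_kx_k.\tag{A.6}$$
Here the $g_k$ are independent standard normal variables, independent of the Gaussian vector $\xi^*$.

Let $H$ be the orthogonal complement of $(0,\delta^0)$, where $c^0=(\theta^0,\delta^0)$. It has dimension $d$. From now on gradients and determinants are taken on $H$.

**Lemma 5.** Let $\mathcal P$ be either

(a) $\det(\nabla F_1,\dots,\nabla F_d)$, when $m\ge d$; or

(b) $\det(\nabla F_1,\dots,\nabla F_r,f_{r+1},\dots,f_{d-1},\beta)$, where $r=\min(m,d-1)$, $\beta$ is a coordinate of $\theta$, and the $f_j$ are suitable unit functionals depending only on $c^0$ and $\beta$.

Then $P_c(|\mathcal P(c)|\le T^{-C})\le T^{-2}$ for every $c$ near the centre.

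**Proof.** Assign to well $k$ the annihilator of $\mathcal N_{i(k)}$. In case (b), also assign $\mathbb R\beta$ to the last row and the whole dual of $H$ to the remaining rows. Each mode has at most $2K-2$ wells, so (A.5) verifies Rado's condition. We obtain unit functionals $f_k$ in these spaces with $|\det(f_k)|\ge\kappa$. The bound is uniform by continuity and compactness, and the rows not belonging to wells can be fixed at the centre.

For each well, take $x_k$ from Lemma 4 with $f=f_k$ and $\sigma=0$, and use (A.6). Given $\xi^*$, the determinant is a polynomial of degree at most $d$ in at most $d$ variables $g_k$. By triangularity, the coefficient of $\prod_kg_k$ is $\det(f_k)$ times a fixed power of $1/T$. The conditional $L^2$ norm is therefore at least $T^{-C}$. Apply the Carbery–Wright inequality. ∎

**Lemma 6.** For $c$ near the centre, the density of the data has the form
$$p_c=\text{const}\cdot(\det\Gamma_c)^{-1/2}\exp(-U_c^\top\Gamma_c^{-1}U_c/2),\qquad U_c=U_c^\circ+\sum_{k=1}^m\frac{F_k(c)}{\eta_k}\mathbf e_k.$$
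The constant does not depend on $c$, and the $\mathbf e_k$ are distinct coordinate vectors. Moreover,
$$\|\Gamma_c^{-1}\|+\|\nabla\Gamma_c\|\le T^C,\qquad |U^\circ_c|+\|\nabla U^\circ_c\|\le T^C\max|X_t|,$$
and $|U_c|\le T^CM$ when $c$ is the true value.

**Proof.** We first show that distinct wells of one mode have distinct passes. Suppose that $u$ and a lower well $\bar u$ share the pass $p$. The component of $\{V<V(p)\}$ containing $u$ has $p$ as an endpoint and lies in $[u^-,u^+]$. The analogous statement holds for $\bar u$. Since $\bar u\notin[u^-,u^+]$, the wells lie on opposite sides of $p$, say $u<p<\bar u$. No well in $[u^-,\bar u]$ is lower than $\bar u$, and $u^-$ is higher than $p$. This contradicts $p=\bar u^-$.

In each mode put $Y_t=X_t-a_tX_{t-1}$. Form $U_c$ from $Y$ by replacing, for each well, the coordinate $Y_{t_k}$ with
$$\eta_k^{-1}\sum_{t=t_k^-+1}^{t_k^+}v_tY_t=\eta_k^{-1}\big\{F_k(c)+v_{t_k^+}X_{t_k^+}-v_{t_k^-}X_{t_k^-}\big\}.$$
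The bounds on $U_c^\circ$ follow from (A.1). The map $X\mapsto Y$ has determinant 1. Ordering the wells by height shows that $Y\mapsto U_c$ has determinant $\prod_k\eta_k^{-1}$, which does not depend on $c$.

Under $P_c$ we have $U_c=Q_c\xi$. The coordinates of $Q_c\xi$ are
$$\xi_t-b_t\xi_{t-1}\quad(t\text{ not a well time}),\qquad \eta_k^{-1}\big(v_{t_k^+}\xi_{t_k^+}-v_{t_k^-}\xi_{t_k^-}\big).$$
Thus $Q_c$ and its derivatives are polynomially bounded. We take $\Gamma_c=Q_c\operatorname{Cov}(\xi)Q_c^\top$. To bound its inverse, it suffices to solve $Q_c\xi=U$ with $\|\xi\|_\infty\le CT$ whenever $\|U\|_\infty\le1$.

Visit the peaks of each mode in decreasing order of height. At a peak that is not a pass, set $\xi=0$. At a pass, solve the equation of its unique well. The coefficient of the unknown is of exact order 1. The other term has a bounded coefficient and involves a peak already visited. Hence $\xi=O(1)$ at all peaks.

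From each peak, use $\xi_t=U_t+b_t\xi_{t-1}$ to move right, as far as the next $t_k-1$ or $T$. Use $\xi_{t-1}=(\xi_t-U_t)/b_t$ to move left, as far as the previous $t_k$ or 0. Both recursions descend $V$, so all products of consecutive multipliers are bounded. This solves every remaining equation and gives $\|\xi\|_\infty\le CT$. ∎

Differentiating the density shows that, under $P_c$, for every $\zeta\in H$,
$$|\zeta\cdot\nabla\log p_c|\le T^CM^2\Big(|\zeta|+\sum_{k=1}^m\frac{|\zeta\cdot\nabla F_k(c)|}{\eta_k}\Big).\tag{A.7}$$

### A.2 Proof of Proposition 1

**Part (i).** Let $c$ be the true value and put $\ell(\tilde c)=\operatorname{dist}(\tilde c-c,\mathbb R(0,\delta))$. Then $|\tilde\theta-\theta|\le\ell(\tilde c)$. On $\mathcal E=\{M\le\sqrt T\}$, (A.2) and (A.3) show that all points sufficiently close to $c$ are feasible. Hence $\hat c$ is feasible on $\mathcal E$.

Since $m\ge d+1$, we have $\gamma_*=\min_{\mathcal B}\gamma_{d+1}>0$. Put
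$$\tau=e^{-\gamma_*T/2},\qquad r=\tau^{1/(2d+2)}.$$
Choose a $1/T$-net of $\mathcal B$ with at most $T^C$ points, and take one of them as centre.

Fix $\tilde c$ near this centre. In each window, choose the perturbation $x^{(t)}$ that maximizes $|R(t/T)|$, and use (A.6). Given $\xi^*$, the vector $(F_k(\tilde c))_{k\le d+1}$ is an affine function of $(g_k)$ with a triangular matrix. Lemma 3 bounds its diagonal from below. Therefore
$$P_c\Big(\max_{k\le d+1}|F_k(\tilde c)|\le3\tau\Big)\le T^C\prod_{k\le d+1}\frac{\tau}{\operatorname{dist}(\tilde c-c,\mathcal N_{i(k)})}.\tag{A.8}$$

Suppose that $\ell(\tilde c)\ge r/2$. By (A.5), at most two modes have $\operatorname{dist}(\tilde c-c,\mathcal N_i)<\kappa r$. So (A.8) is at most
$$T^C(\tau/r)^{d+1}\sum_{i\ne j}\big\{\operatorname{dist}(\tilde c-c,\mathcal N_i)\operatorname{dist}(\tilde c-c,\mathcal N_j)\big\}^{-(2K-2)}.$$
Each summand has a bounded integral over bounded sets. To see this, use the coordinates $(b_i,D_i,b_j,D_j)$, in which the two singularities separate and each has codimension $2K-1$. Consequently the random set
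$$\mathcal A=\Big\{\tilde c\text{ near the centre}:\ \ell(\tilde c)\ge r/2,\ \max_{k\le d+1}|F_k(\tilde c)|\le3\tau\Big\}$$
has expected volume at most $T^C(\tau/r)^{d+1}$.

Now suppose that $\mathcal E$ holds and that a feasible $\tilde c$ with $\ell(\tilde c)\ge r$ lies within $1/T$ of the centre. By (A.3), $|F_k(\tilde c)|\le\tau$ for $k\le d+1$. By linearity in $\tilde\delta$, the bound $2\tau$ holds on a segment of points $(\tilde\theta,s\tilde\delta)$ of length $1/T$. The derivative bounds then show that $\mathcal A$ contains a tube of radius $T^{-C}\tau$ around this segment. Its volume is at least $T^{-C}\tau^d$.

Markov's inequality and a union bound over the centres give
$$P_c(\ell(\hat c)\ge r)\le P(\mathcal E^c)+T^C\tau r^{-(d+1)}\le e^{-\kappa T}.\tag{A.9}$$
Since $r$ is exponentially small and $\mathcal B$ is bounded, (i) follows.

**Part (ii).** For $m<d$ we have $\gamma_d=0$, and the claim follows from Proposition 2(ii), whose proof does not use the present proposition. Let $m=d$. Take an interior centre $c^0$ and write $F=(F_1,\dots,F_d)$. We work in $c^0+H$.

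Put $\rho=T^{-A}$. In Steps 1 and 2, $C$ does not depend on $A$, and $A$ is chosen large compared with $C$.

*Step 1: a nondegenerate second derivative.* Fix a true $c$ within $1/T$ of $c^0$. Since $(\theta,0)\notin\mathcal N_i$, Lemma 4 provides perturbations that change $y=(y_k)$ by a unit triangular matrix with polynomially bounded entries. By (A.6), the eigenvalues of $\operatorname{Cov}(y)$ lie in $[T^{-C},T^C]$. Gaussian regression gives
$$\xi=\xi^\circ+Ly,\qquad\|L\|\le T^C,$$
with $\xi^\circ$ independent of $y$.

Let $q^\circ$ and $\nabla F^\circ$ be $q=(q_k)$ and $\nabla F(c)$ computed from $\xi^\circ$. Let $H_1$ be the orthogonal complement of $(\theta^0,0)$ in $H$. Consider the $d\times d$ matrix
$$B=\big(q^\circ,\ \nabla F^\circ|_{H_1}\big).$$

Use Lemma 4 with arbitrary $\sigma$ and with $f(\theta,0)=0$. These perturbations leave all of $y$ unchanged, so they act on $\xi^\circ$ exactly as on $\xi$. The resulting changes $(\sigma,f|_{H_1})$ of the rows span spaces of dimensions $2K-1$, $4K-3$ and $d$ for one, two and at least three modes. This follows as in (A.5), using also the independence of $\theta_0,\theta_1$.

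Rado's condition again holds, so the proof of Lemma 5 applies to $\det B$. With probability at least $1/2$,
$$|\xi^\circ|\le T,\qquad\|B^{-1}\|\le T^C.$$

*Step 2: a second solution.* Given such a $\xi^\circ$, the event $|y+\rho q^\circ/2|\le\rho^2$ has probability at least $T^{-C}\rho^{2d}$. On this event $|\xi-\xi^\circ|\le T^C\rho$. For $|s|\le2$ and $w\in H_1$ with $|w|\le1$, Taylor's formula gives
$$\rho^{-2}B^{-1}\{F(c_{\rho s}+\rho^2w)-F(c)\}=\big(\tfrac12s(s-1),\,w\big)+O(T^C\rho),$$
with the remainder bounded in $C^1$.

The leading map has nondegenerate zeros at $(0,0)$ and $(1,0)$. By the inverse function theorem, the zero at $(1,0)$ persists. Hence there is $\bar c\in c^0+H$ with
$$F(\bar c)=F(c),\qquad\kappa\rho\le|\bar\theta-\theta|\le|\bar c-c|\le C\rho,\qquad\|\nabla F(c)^{-1}\|+\|\nabla F(\bar c)^{-1}\|\le T^C/\rho.\tag{A.10}$$

For given data, let $G$ be the set of $c\in c^0+H$ within $1/T$ of $c^0$ such that $\max|X_t|+|U_c|\le T^C$ and (A.10) holds for some $\bar c$. We have shown that
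$$P_c(c\in G)\ge T^{-C}\rho^{2d}.\tag{A.11}$$
By Lemma 6, if $c\in G$, $|\tilde c-c|\le C\rho$ and $|F_k(\tilde c)-F_k(c)|\le\rho\eta_k$ for all $k$, then
$$|\log p_{\tilde c}-\log p_c|\le T^C\rho\le\log2.\tag{A.12}$$

*Step 3: the risk.* Constants may now depend on $A$. Fix data for which $G$ is nonempty. Around each point $c$ or $\bar c$ in (A.10), $F$ is a diffeomorphism on a ball of radius $T^{-C}$, and both it and its inverse have Lipschitz constants bounded by powers of $T$.

Polynomially many such balls cover $G$. Also $|F_k|\le T^C\eta_k$ on $G$. Therefore
$$\operatorname{vol}(G)\le T^C\prod_k\eta_k.$$

For $c\in G$, the set of $\tilde c$ with $|F_k(\tilde c)-F_k(c)|\le\rho\eta_k$ for all $k$ has one piece containing $c$ and another containing $\bar c$. Each has exponentially small diameter and volume at least $T^{-C}\prod_k\eta_k$. On both, $p_{\tilde c}\ge p_c/2$ by (A.12). Any value $\check\theta$ satisfies $|\check\theta-\tilde\theta|\ge\kappa\rho$ throughout one of the pieces. Thus
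$$\int_{|\tilde c-c^0|\le2/T}|\check\theta-\tilde\theta|^2p_{\tilde c}\,d\tilde c\ \ge\ T^{-C}\Big(\prod_k\eta_k\Big)\sup_{c\in G}p_c\ \ge\ T^{-C}\int_Gp_c\,dc.$$
Integrate over the data and use (A.11). The average risk on this ball is at least $T^{-C}$, which proves (ii). ∎

### A.3 Proof of Proposition 2

**Part (i).** Take the true $c$ as centre. By (A.9) and Lemma 5(a), with probability at least $1-1/T$ the event $\mathcal E$ holds, $\ell(\hat c)\le e^{-\kappa T}$, and the Jacobian of $(F_1,\dots,F_d)$ at $c$ has an inverse of norm at most $T^C$.

Write $\hat\delta=s\delta+\delta^\perp$, with $\delta^\perp$ orthogonal to $\delta$. Then $|s|\asymp1$, and
$$(\hat\theta,\hat\delta/s)=c+\Delta,\qquad\Delta\in H,\qquad|\Delta|\le Ce^{-\kappa T}.$$
The wells depend only on $\theta$, and $F_k$ is linear in $\delta$. So feasibility and (A.3) give $|F_k(c+\Delta)|\le CT\eta_k\le CT\eta_d$ for $k\le d$. By (A.2) and Taylor's formula,
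$$|\Delta|\le T^C\eta_d+T^C|\Delta|^2.$$
The last term is at most $|\Delta|/2$ for large $T$. Since $|\hat\theta-\theta|\le|\Delta|$, (i) follows.

**Part (ii).** Let $\pi$ be a smooth probability density on $c^0+H$, supported within $1/T$ of $c^0$, with $\int|\nabla\pi|\le CT$. With the notation of Lemma 5(b), define $\chi\in H$, a function of $c$ and the data, by
$$f(\chi)=\det(\nabla F_1,\dots,\nabla F_r,f_{r+1},\dots,f_{d-1},f)$$
for every functional $f$ on $H$. Put $\zeta=\mathcal P\chi$. Then
$$\beta(\zeta)=\mathcal P^2,\qquad\zeta\cdot\nabla F_k=0\ \ (k\le r),\qquad|\zeta|+|\operatorname{div}\zeta|\le T^CM^C.$$
Only indices $k\ge d$ remain in the sum in (A.7), and they satisfy $\eta_k\ge\eta_d$. Hence
$$E_c|\zeta\cdot\nabla\log p_c|\le T^C/\eta_d.$$

For $\omega>0$, let $g(x)=\max\{-\omega,\min(x,\omega)\}$. Integrate by parts in $c$ for fixed data $X$, and then integrate over $X$. Under the joint law with density $\pi(c)p_c(X)$,
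$$E\big[\mathcal P^2\mathbf 1\{|\check\beta-\beta|<\omega\}\big]=-\iint g(\beta-\check\beta)\operatorname{div}(\zeta\pi p_c)\,dc\,dX\le\omega T^C/\eta_d.$$
Lemma 5(b) now gives
$$P(|\check\beta-\beta|<\omega)\le T^{-2}+\omega T^C/\eta_d.$$
Take $\omega=T^{-C-2}\eta_d$. The average probability is at most $1/T$, so the same bound holds at some $c$ in the support of $\pi$. There $e^{-\gamma_d(c)T}\asymp\eta_d$, which proves (ii). ∎

### A.4 Proof of Proposition 3

Choose an interior point $c$ at which the coordinate of $\delta$ corresponding to $\alpha$ is nonzero. Let $\tilde c=(\theta,(1+s)\delta)$, so that $\tilde a=a-sD$ in each mode and $|\tilde\alpha-\alpha|\ge\kappa|s|$. Under $P_c$, equations (2) and (3) give
$$X_t-\tilde a_tX_{t-1}=\tilde\xi_t-b_t\tilde\xi_{t-1},\qquad\tilde\xi_t=\xi_t-sS_t.$$
Thus $P_c$ is the law obtained by driving the model $\tilde c$ with $\tilde\xi$ in place of $\xi$.

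Here $\tilde\xi_0=(1+s)\xi_0$. For $t\ge1$, $S_t$ has bounded variance and is a function of $\tilde\xi_0,\dots,\tilde\xi_{t-1}$. By the chain rule, the Kullback–Leibler divergence of the law of $\tilde\xi$ from that of $\xi$ is at most $Cs^2T$. Applying the same map to both laws cannot increase the divergence, so $\mathrm{KL}(P_c\|P_{\tilde c})\le Cs^2T$.

Take $s$ to be a small multiple of $T^{-1/2}$. By Pinsker's inequality, the total variation distance is at most $1/2$. At one of the two points, any estimator then errs by at least $|\tilde\alpha-\alpha|/2$ with probability at least $1/4$. ∎
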